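# A short proof of the $l_1$-oracle inequality for the Lasso in mixture-of-experts regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of Gaussian experts with soft-max gates are widely used for regression on heterogeneous data. Nguyen, Nguyen, Chamroukhi and McLachlan gave an $l_1$-oracle inequality, in Kullback–Leibler loss, for the Lasso in these models. We give a short, self-contained proof of their theorem, with the same hypotheses and constants. We replace the negative log-likelihood by its Lipschitz envelope in the expert means, which costs only a small fraction of the Kullback–Leibler loss. One contraction argument then reduces the problem to a linear Gaussian process. No covering number, chaining, concentration inequality for empirical processes or model selection theorem is needed. The proof also yields a smaller regularization parameter and a smaller remainder.

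**2020 Mathematics Subject Classification.** 62H30, 62H12.

## 1. Introduction

A mixture-of-experts (MoE) model, in the sense of Jacobs et al. [4], describes a response by several regression models whose weights vary with the covariates. When the covariates outnumber the observations, it is natural to fit such a model with the $l_1$ penalty of Tibshirani [14]. The analysis is delicate because the negative log-likelihood is neither convex nor bounded, and its Lipschitz constant grows with the response.

For mixtures of regressions with constant weights, Städler et al. [13] obtained sparsity oracle inequalities under a restricted eigenvalue condition. Meynet [9] proved an $l_1$-oracle inequality with no such condition, and Devijver [2] treated multivariate responses. Nguyen et al. [10, Theorem 3.2] extended these results to soft-max gates.

Our contribution is a simpler proof of this last theorem. It rests on the fact that the gradient of the normalized negative log-likelihood $\ell$ in the expert means is at most a constant times $\sqrt{\ell}$. Thus $\ell$ is steep only where it is large, and the contribution of its large values is controlled by the Kullback–Leibler loss itself.

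Section 2 recalls the model and Section 3 states the results. Section 4 compares the argument with earlier work and credits its ingredients. The proof is in Section 5, apart from two short lemmas proved in Section 6. Section 7 concludes.

## 2. Notation and framework

### 2.1. The model and the boundedness assumptions

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ denote the Euclidean norm (the Frobenius norm for matrices). The covariates $x_1,\dots,x_n\in\mathcal X=[0,1]^p$ are fixed. The responses $Y_1,\dots,Y_n\in\mathbb R^q$ are independent, and $Y_i$ has density $s_0(\cdot|x_i)$. With $\phi(\cdot;\mu,\Sigma)$ the Gaussian density, the model with $K$ experts is

$$
s_\psi(y|x)=\sum_{k=1}^K g_k\big((\gamma_{l0}+\gamma_l^\top x)_{l\in[K]}\big)\,\phi(y;\beta_{k0}+\beta_kx,\Sigma_k),
\qquad g_k(w)=\frac{e^{w_k}}{\sum_l e^{w_l}} .
$$

Given positive constants $A_\gamma,A_\beta,a_\Sigma,A_\Sigma$, let $\widetilde\Psi$ be the set of $\psi=(\gamma,\beta,\Sigma)$ such that, for all $k\in[K]$, $z\in[q]$ and $x\in\mathcal X$,

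$$
|\gamma_{k0}|+|\gamma_k^\top x|\le A_\gamma,\qquad
|[\beta_{k0}]_z|+|[\beta_kx]_z|\le A_\beta,\qquad
a_\Sigma I\preceq\Sigma_k^{-1}\preceq A_\Sigma I. \tag{2.1}
$$

As in [10], we assume that $s_0=s_{\psi_0}$ for some $\psi_0\in\widetilde\Psi$.

### 2.2. The loss and the penalized estimator

The loss and the penalized norm are

$$
\mathrm{KL}_n(s_0,s)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(s_0(\cdot|x_i),s(\cdot|x_i)\big),
\qquad
|\psi|_1=\sum_{k,j}|\gamma_{kj}|+\sum_{k,z,j}|[\beta_k]_{z,j}|,
$$

where $j$ runs over $[p]$. The norm is written $\|\psi^{[1,2]}\|_1$ in [10]; it omits the intercepts and covariances. The Lasso estimator is $\hat s^L(\lambda)=s_{\hat\psi}$, where $\hat\psi$ is any measurable minimizer over $\widetilde\Psi$ of

$$
-\frac1n\sum_{i=1}^n\ln s_\psi(Y_i|x_i)+\lambda|\psi|_1 .
$$

## 3. An $l_1$-oracle inequality for the Lasso estimator

We first state the main theorem of [10], whose constant $KA_G$ equals $e^{2A_\gamma}$. Put

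$$
B_n'=\max\big(A_\Sigma,1+e^{2A_\gamma}\big)\Big(1+2q^{3/2}A_\Sigma\big(5A_\beta^2+4A_\Sigma\ln n\big)\Big),
$$

$$
D=A_\gamma+qA_\beta+\frac{q^{3/2}}{a_\Sigma},\qquad
H_{s_0}=\max\Big(0,\frac q2\ln\frac{A_\Sigma}{4\pi}\Big),\qquad
\mathcal O(\lambda)=\inf_{\psi\in\widetilde\Psi}\big\{\mathrm{KL}_n(s_0,s_\psi)+\lambda|\psi|_1\big\}.
$$

**Theorem 3.1** ($l_1$-oracle inequality; [10, Theorem 3.2]). *Let $\kappa\ge148$ and*

$$
\lambda\ge\kappa\frac{KB_n'}{\sqrt n}\Big(q\ln n\sqrt{\ln(2p+1)}+1\Big). \tag{3.1}
$$

*Then*

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}_n(s_0,\hat s^L(\lambda))\le{}&(1+\kappa^{-1})\,\mathcal O(\lambda)+\lambda
+\sqrt{\frac Kn}\bigg(\frac{e^{q/2-1}\pi^{q/2}}{A_\Sigma^{q/2}}+H_{s_0}\bigg)\sqrt{2qA_\gamma}\\
&+302\,q\sqrt{\frac Kn}\,KB_n'(1+D^2).
\end{aligned} \tag{3.2}
$$

We shall see that the last two terms can be replaced by $24\,qKB_n'(1+D^2)/\sqrt n$. Theorem 3.1 follows from the next result by comparing constants.

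**Theorem 3.2.** *Let $\kappa>0$ and put*

$$
L=\sqrt{2qA_\Sigma\ln n}+(\kappa+1)\sqrt q\,A_\Sigma A_\beta,\qquad
V=q^{5/2}A_\Sigma\big(A_\beta^2+a_\Sigma^{-1}\big). \tag{3.3}
$$

*If*

$$
\lambda\ge4(2+L)\sqrt{\frac{2\ln n\,\ln(2p+1)}{n}}, \tag{3.4}
$$

*then*

$$
\mathbb E\,\mathrm{KL}_n(s_0,\hat s^L(\lambda))\le(1+\kappa^{-1})\Big[\mathcal O(\lambda)+\frac K{\sqrt n}\big(11(2A_\gamma+qLA_\beta)+23V\big)\Big]. \tag{3.5}
$$

## 4. Discussion and comparisons

The only earlier proof of Theorem 3.1 that we know is the one in [10], which follows [9] and [2]. It views the Lasso as model selection among $l_1$-balls and splits the risk according to the size of $\max_i\|Y_i\|_\infty$. On each ball it combines packing estimates, chaining, symmetrization and concentration. It then sums the tail bounds over the balls and integrates them. Of these steps we keep only symmetrization. Condition (3.4) is also milder than (3.1): it saves a factor $\ln n$, does not involve $K$, and grows like $\sqrt q$ instead of $q^{5/2}$.

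Contraction has been applied to penalized mixtures before. The closest work in method is that of van de Geer [15], who derives a multivariate contraction theorem from generic chaining and combines it with deviation inequalities and peeling. Pham et al. [11] use Maurer's vector contraction inequality for sparse Gaussian location mixtures. Our Lemma 5.4 is symmetrization followed by Maurer's inequality [6, Theorem 3 and Lemma 7], whose proof extends an argument of Meir and Zhang [8]. We include that proof. It allows an arbitrary additive term inside the supremum, and placing the penalty there makes peeling unnecessary.

Contraction alone does not reach (3.1). The Lipschitz constant of the log-likelihood in the means is of order $A_\Sigma(\|Y_i\|+\sqrt qA_\beta)$. This leads to a threshold involving $a_\Sigma^{-1/2}$, whereas (3.1) is free of $a_\Sigma$. The same issue arises in [10, Section 5.6], where the variances are bounded by $A_\Sigma$ although (2.1) gives only $a_\Sigma^{-1}$. Proposition 5.1 resolves it, so the theorem holds as stated, with no further relation between the two constants.

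That proposition combines known devices. The Lipschitz envelope is the classical construction of [7, 3]; see [1] for a use of it in concentration of measure. The gradient bound in Lemma 5.3 is a variant of a score bound for Gaussian mixtures from empirical Bayes theory [5]. Bounding a gradient by the square root of the loss, in order to obtain risk bounds with a multiplicative factor, is an idea found in Srebro et al. [12].

Finally, [10, Section 4] asks whether $1+\kappa^{-1}$ can be replaced by $1$. Remark 5.5 does this in the present framework, with a threshold that depends on $a_\Sigma$.

## 5. Proof of the oracle inequality

We construct a minorant $h$ of the loss. Proposition 5.1 says that little is lost in expectation by passing to $h$. Proposition 5.2 says that the penalty dominates the fluctuations of $h$. From now on, $A=A_\Sigma$ and $a=a_\Sigma$.

### 5.1. Additional notation

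Let $U$ be the convex set of triples $u=(w,\mu,\Omega)$ with

$$
w\in[-A_\gamma,A_\gamma]^K,\qquad \mu\in\mathcal M=\big([-A_\beta,A_\beta]^q\big)^K,\qquad aI\preceq\Omega_k\preceq AI\quad(k\in[K]).
$$

By (2.1), the gate scores, means and precision matrices of $s_\psi(\cdot|x_i)$ form a point $u_i(\psi)=(w_i(\psi),\mu_i(\psi),\Omega(\psi))$ of $U$. In the norm $|\mu|_*=\max_k\|\mu_k\|\le\|\mu\|$, the set $\mathcal M$ has diameter $2\sqrt qA_\beta$.

Every density in the model is at most $M=(A/2\pi)^{q/2}$. For $L>0$, define the normalized loss and its envelope by

$$
\ell(y;u)=\ln\frac{M}{\sum_kg_k(w)\phi(y;\mu_k,\Omega_k^{-1})},\qquad
h(y;u)=\min_{\mu'\in\mathcal M}\big\{\ell(y;w,\mu',\Omega)+L|\mu-\mu'|_*\big\}.
$$

Then $0\le h\le\ell$. For $f\in\{\ell,h\}$, write $P_nf_\psi=\frac1n\sum_if(Y_i;u_i(\psi))$, and let $Pf_\psi$ be its expectation for fixed $\psi$. In particular, $\mathrm{KL}_n(s_0,s_\psi)=P\ell_\psi-P\ell_{\psi_0}$.

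### 5.2. Main propositions

**Proposition 5.1.** *With $L$ as in (3.3), every $\psi\in\widetilde\Psi$ satisfies*

$$
P\ell_\psi-Ph_\psi\le\frac{\mathrm{KL}_n(s_0,s_\psi)}{\kappa+1}+\frac{3KV}{\sqrt n}.
$$

**Proposition 5.2.** *Let $L>0$ be arbitrary, let $\lambda$ satisfy (3.4), and put $\Delta=\sup_{\psi\in\widetilde\Psi}\{Ph_\psi-P_nh_\psi-\lambda|\psi|_1\}$. Then*

$$
\mathbb E\Delta\le\frac K{\sqrt n}\big(11(2A_\gamma+qLA_\beta)+20V\big).
$$

### 5.3. Proof of Theorem 3.1

We deduce it from Theorem 3.2. The first factor of $B=B_n'$ is at least $\max(A,2,2A_\gamma)\ge\sqrt{2A}$. The second is at least $1+10q^{3/2}AA_\beta^2\ge6\sqrt{qA}\,A_\beta$. Hence

$$
B\ge\max\big\{2,\ A,\ \sqrt A,\ 2A_\gamma,\ 12\sqrt{qA}\,A_\beta,\ 8\sqrt q\,AA_\beta,\ 20q^{3/2}AA_\beta^2\big\}.
$$

Also $\sqrt{2\ln n}\le\frac74\ln n$ for every integer $n\ge1$. For $\kappa\ge148$ we obtain

$$
\begin{aligned}
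4(2+L)\sqrt{2\ln n}&\le\big[14+7(\kappa+1)\sqrt q\,AA_\beta+8\sqrt{qA}\big]\ln n\\
&\le\big[15+\tfrac78(\kappa+1)\big]qB\ln n\le\kappa qB\ln n .
\end{aligned}
$$

So (3.1) implies (3.4). In the same way, since $\ln(2p+1)\ge1$,

$$
11(1+\kappa^{-1})(2A_\gamma+qLA_\beta)\le12B\Big(1+q\ln n+\frac{\kappa+1}{20}\Big)\le\kappa B(1+q\ln n)\le\frac{\lambda\sqrt n}K .
$$

Finally, $q^{3/2}(A_\beta^2+a^{-1})\le q^2A_\beta^2+1+q^3a^{-2}\le1+D^2$, so $23(1+\kappa^{-1})V\le24qB(1+D^2)$. The right side of (3.5) is therefore at most

$$
(1+\kappa^{-1})\,\mathcal O(\lambda)+\lambda+\frac{24\,qKB(1+D^2)}{\sqrt n},
$$

which proves (3.2). $\square$

### 5.4. Proof of Theorem 3.2

Fix $\psi\in\widetilde\Psi$. The definition of $\Delta$, the inequality $h\le\ell$ and the minimality of $\hat\psi$ give

$$
Ph_{\hat\psi}\le P_n\ell_{\hat\psi}+\lambda|\hat\psi|_1+\Delta\le P_n\ell_\psi+\lambda|\psi|_1+\Delta .
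$$

Subtract $P\ell_{\psi_0}$ and apply Proposition 5.1 at $\hat\psi$:

$$
\frac\kappa{\kappa+1}\,\mathrm{KL}_n(s_0,s_{\hat\psi})\le P_n\ell_\psi-P\ell_{\psi_0}+\lambda|\psi|_1+\Delta+\frac{3KV}{\sqrt n}.
$$

Take expectations, use Proposition 5.2, and take the infimum over $\psi$. $\square$

### 5.5. Proof of Proposition 5.1

The following lemma is proved in Section 6.1.

**Lemma 5.3.** *Let $G(y)=\|y\|^2+qA_\beta^2+q/a$. For $y\in\mathbb R^q$ and $u\in U$,*

$$
\|\nabla_w\ell\|\le\sqrt2,\qquad\sum_k\|\nabla_{\mu_k}\ell\|\le\sqrt{2A\ell},\qquad\|\nabla_\Omega\ell\|\le G(y).
$$

Fix $y,w,\Omega$. By the second bound, $\sqrt{\ell+\delta}$ is $\sqrt{A/2}$-Lipschitz on $(\mathcal M,|\cdot|_*)$ for every $\delta>0$, and hence so is $\sqrt\ell$. Since $b^2-c^2\le2b(b-c)$,

$$
\ell(\mu)-\ell(\mu')\le\sqrt{2A\ell(\mu)}\;|\mu-\mu'|_* .
$$

Put $v=(\ell-q\ln n)_+$, so that $\sqrt{2A\ell}\le\sqrt{2qA\ln n}+\sqrt{2Av}$. The definitions of $h$ and $L$ yield

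$$
\ell-h\le2\sqrt qA_\beta\big(\sqrt{2A\ell}-L\big)_+
\le2\sqrt qA_\beta\big(\sqrt{2Av}-(\kappa+1)\sqrt q\,AA_\beta\big)_+
\le\frac v{\kappa+1}. \tag{5.1}
$$

The last step is $(b-c)_+\le b^2/(4c)$ for $c>0$.

It remains to average $v$. Fix $i$, abbreviate $s=s_\psi(\cdot|x_i)$ and $s_0=s_0(\cdot|x_i)$, and let $m=Mn^{-q}$. At $u=u_i(\psi)$ we have $v=\ln(\max(s,m)/s)$. Use $\ln t\le2q(t^{1/(2q)}-1)$, together with $\int s_0\,(s/s_0)^{1/(2q)}\le1$, which follows from Jensen's inequality. This gives

$$
\int s_0v-\mathrm{KL}(s_0,s)=\int s_0\ln\frac{\max(s,m)}{s_0}
\le2q\int s_0\Big(\frac m{s_0}\Big)^{1/(2q)}
\le\frac{2q}{\sqrt n}\Big(\int\sqrt{Ms_0}\Big)^{1/q},
$$

where the last step is Jensen's inequality again. By subadditivity of the square root and a Gaussian integral,

$$
\int\sqrt{Ms_0}\le\sum_k\det(4A\Sigma_{0,k})^{1/4}\le K(4A/a)^{q/4}.
$$

As $A/a\ge1$, we conclude that $\int s_0v\le\mathrm{KL}(s_0,s)+3qKA/(a\sqrt n)$. Insert this in (5.1), average over $i$, and note that $qA/a\le V$. $\square$

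### 5.6. Proof of Proposition 5.2

The next lemma is proved in Section 6.2.

**Lemma 5.4** (Symmetrization and contraction; cf. [6]). *Let $T$ be a finite set and $F:T\to\mathbb R$. Let $f_i(Y_i,t)\in\mathbb R$ and $\varphi_i(Y_i,t)\in\mathbb R^N$ be integrable, with*

$$
|f_i(y,t)-f_i(y,t')|\le(2\pi)^{-1/2}\|\varphi_i(y,t)-\varphi_i(y,t')\|\qquad\text{for all }i,y,t,t'.
$$

*If $\xi_1,\dots,\xi_n$ are independent standard Gaussian vectors in $\mathbb R^N$, independent of the $Y_i$, then*

$$
\mathbb E\max_t\Big\{F(t)+\sum_i\big(\mathbb Ef_i(Y_i,t)-f_i(Y_i,t)\big)\Big\}
\le\mathbb E\max_t\Big\{F(t)+\sum_i\langle\xi_i,\varphi_i(Y_i,t)\rangle\Big\}.
$$

A minimum of functions inherits any Lipschitz bound that they share. Lemma 5.3 therefore gives

$$
|h(y;u)-h(y;\tilde u)|\le\sqrt2\,\|w-\tilde w\|+L\|\mu-\tilde\mu\|+G(y)\|\Omega-\tilde\Omega\| .
$$

By Cauchy–Schwarz and $\frac2{64}+\frac1{16}+\frac1{16}\le\frac1{2\pi}$, Lemma 5.4 applies with

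$$
f_i=h(y;u_i(\psi)),\qquad\varphi_i=\big(8w_i(\psi),\ 4L\mu_i(\psi),\ 4G(y)\Omega(\psi)\big),\qquad F=-n\lambda|\psi|_1 .
$$

All these functions, and $Ph_\psi$, are continuous in $\psi$. Monotone convergence along a countable dense subset of $\widetilde\Psi$ thus yields

$$
n\,\mathbb E\Delta\le\mathbb E\sup_{\psi\in\widetilde\Psi}\Big\{\sum_i\langle\xi_i,\varphi_i(Y_i,\psi)\rangle-n\lambda|\psi|_1\Big\}. \tag{5.2}
$$

The expression in braces is a sum of $K$ gate terms, $Kq$ mean terms and $K$ precision terms. We bound the supremum of each one separately.

*Gate and mean terms.* Each has the form

$$
c\sum_i\zeta_i(\theta_0+\theta^\top x_i)-n\lambda\|\theta\|_1,\qquad|\theta_0|\le R,\quad\max_i|\theta^\top x_i|\le R, \tag{5.3}
$$

where the $\zeta_i$ are independent standard Gaussians and $(c,R)$ is $(8,A_\gamma)$ or $(4L,A_\beta)$. Put $\rho=\sqrt{2n\ln n\,\ln(2p+1)}$, so that $n\lambda\ge c\rho$ by (3.4). The event $\mathcal E=\{\|\sum_i\zeta_ix_i\|_\infty>\rho\}$ has probability at most $e/n$. This is trivial for $n\le2$. For $n\ge3$ it follows from the union bound $\mathbb P(\mathcal E)\le2p\,e^{-\ln n\,\ln(2p+1)}$ and the inequality $bb'\ge b+b'-1$ for $b,b'\ge1$.

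Outside $\mathcal E$, Hölder's inequality gives $c\sum_i\zeta_i\theta^\top x_i\le n\lambda\|\theta\|_1$. So (5.3) is always at most

$$
cR\Big(\Big|\sum_i\zeta_i\Big|+\mathbf 1_{\mathcal E}\sum_i|\zeta_i|\Big).
$$

By Cauchy–Schwarz, this has expectation at most $cR(1+\sqrt e)\sqrt n$. Since $4(1+\sqrt e)\le11$, these terms contribute at most $11K\sqrt n\,(2A_\gamma+qLA_\beta)$ to (5.2).

*Precision terms.* Each equals $4\langle\sum_iG(Y_i)\Xi_i,\Omega_k\rangle$, where the $\Xi_i$ are $q\times q$ matrices of independent standard Gaussians. As $\|\Omega_k\|\le\sqrt qA$, its supremum has expectation at most

$$
4q^{3/2}A\Big(\sum_i\mathbb E\,G(Y_i)^2\Big)^{1/2}.
$$

Generating $Y_i$ by first drawing its expert, we can write

$$
\|Y_i\|\le\sqrt qA_\beta+a^{-1/2}\|Z\|,\qquad Z\sim\mathcal N(0,I_q). \tag{5.4}
$$

Hence $G(Y_i)\le3qA_\beta^2+(2\|Z\|^2+q)/a$. Since $\mathbb E\|Z\|^4\le3q^2$, we get $(\mathbb E\,G(Y_i)^2)^{1/2}\le5q(A_\beta^2+a^{-1})$. The precision terms therefore contribute at most $20KV\sqrt n$ to (5.2). Adding the two contributions completes the proof. $\square$

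**Remark 5.5** (Leading constant one). If we take instead $L=\sqrt qA\big(2A_\beta+\sqrt{a^{-1}\ln n}\big)$, then (3.4) implies (3.5) without the factor $1+\kappa^{-1}$.

Indeed, (6.1) below gives $\sum_k\|\nabla_{\mu_k}\ell\|\le A(\|y\|+\sqrt qA_\beta)$. Together with (5.4), this shows that at $y=Y_i$

$$
\ell-h\le\frac{2\sqrt qAA_\beta}{\sqrt a}\big(\|Z\|-\sqrt{q\ln n}\big)_+
\le\frac{2\sqrt qAA_\beta}{\sqrt a}\sum_{z=1}^q\big(|Z_z|-\sqrt{\ln n}\big)_+ .
$$

Each summand has mean at most $\mathbb E\big[|Z_1|\mathbf 1\{|Z_1|>\sqrt{\ln n}\}\big]\le n^{-1/2}$. So $P\ell_\psi-Ph_\psi\le V/\sqrt n$, and this replaces Proposition 5.1 in Section 5.4.

## 6. Proofs of technical lemmas

### 6.1. Proof of Lemma 5.3

Put

$$
\ell_k=\ln\frac M{\phi(y;\mu_k,\Omega_k^{-1})}=\tfrac12(y-\mu_k)^\top\Omega_k(y-\mu_k)+\tfrac12\ln\det(A\Omega_k^{-1}).
$$

Then $\ell=-\ln\sum_kg_ke^{-\ell_k}$, and the posterior weights $\tau_k=g_ke^{\ell-\ell_k}$ sum to one. Differentiation gives

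$$
\nabla_w\ell=g-\tau,\qquad
\nabla_{\mu_k}\ell=\tau_k\Omega_k(\mu_k-y),\qquad
\nabla_{\Omega_k}\ell=\frac{\tau_k}2\big((y-\mu_k)(y-\mu_k)^\top-\Omega_k^{-1}\big). \tag{6.1}
$$

The first bound holds because $g$ and $\tau$ are probability vectors. The third follows from

$$
\|\nabla_{\Omega_k}\ell\|\le\tfrac12\tau_k\big(\|y-\mu_k\|^2+\sqrt q/a\big)\le\tau_kG(y).
$$

For the second, $\Omega_k\preceq AI$ makes the determinant term in $\ell_k$ nonnegative and gives $\|\Omega_k(\mu_k-y)\|^2\le2A\ell_k$. By Jensen's inequality, $\sum_k\tau_k\ell_k\le\ln\sum_k\tau_ke^{\ell_k}=\ell$. Therefore

$$
\sum_k\|\nabla_{\mu_k}\ell\|\le\sum_k\tau_k\sqrt{2A\ell_k}\le\sqrt{2A\ell}.\qquad\square
$$

### 6.2. Proof of Lemma 5.4

Let $(Y_i')$ be an independent copy of $(Y_i)$, and let $(\epsilon_i)$ be independent random signs. By Jensen's inequality and symmetry, the left side of the asserted inequality is at most

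$$
\mathbb E\max_t\Big\{F(t)+\sum_i\epsilon_i\big(f_i(Y_i',t)-f_i(Y_i,t)\big)\Big\}
\le\mathbb E\max_t\Big\{F(t)+2\sum_i\epsilon_if_i(Y_i,t)\Big\}.
$$

The second step assigns $F/2$ to each sample.

Condition on the responses and fix $i$. Write $f(t)=2f_i(Y_i,t)$ and $W(t)=\langle\xi_i,\varphi_i(Y_i,t)\rangle$. Since $\mathbb E|\langle\xi_i,b\rangle|=\sqrt{2/\pi}\,\|b\|$, the hypothesis gives $f(t)-f(t')\le\mathbb E|W(t)-W(t')|$. For any $H:T\to\mathbb R$, it follows that

$$
\begin{aligned}
2\,\mathbb E\max_t\{H(t)+\epsilon_if(t)\}
&=\max_{t,t'}\{H(t)+H(t')+f(t)-f(t')\}\\
&\le\mathbb E\max_{t,t'}\{H(t)+H(t')+|W(t)-W(t')|\}\\
&=2\,\mathbb E\max_t\{H(t)+W(t)\}.
\end{aligned}
$$

In the last step, the absolute value can be dropped because $t$ and $t'$ play symmetric roles, and $-W$ has the same law as $W$.

Apply this for $i=1,\dots,n$ in turn, conditioning on all other variables and taking $H$ to be $F$ plus the other $n-1$ summands. Each $2\epsilon_if_i$ is thereby replaced by $\langle\xi_i,\varphi_i\rangle$. $\square$

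## 7. Conclusions

The $l_1$-oracle inequality for soft-max-gated Gaussian experts follows from a pointwise comparison between the loss and its Lipschitz envelope, followed by one contraction step. The argument covers all $n,p,q,K$ and all admissible parameter bounds, and it uses (2.1) only at the design points. We have not tried to optimize the numerical constants or the remaining logarithmic factors in $n$.
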